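\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{secthm}{Theorem}[section]
\newtheorem{seccor}[secthm]{Corollary}
\newtheorem{secex}[secthm]{Example}
\newtheorem{secdefn}[secthm]{Definition}
\newtheorem{secrem}[secthm]{Remark}
\newtheorem{lem}{Lemma}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\Adj}{\operatorname{Adj}_1^\zeta}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\def\red{\hfill $\lhd$}

\begin{document}

\title{A Short Proof of Differential Privacy\\ for Stochastic Quantizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Kawano, and Cao showed that stochastically quantizing the output of a linear system with a large enough step makes its initial state $(0,\delta)$ differentially private over a finite horizon. We prove this theorem in a few lines, with the same hypotheses and the same constant. The quantized trajectory is obtained by rounding down a uniformly distributed point of a cube, and changing the initial state only translates the cube. Hence $\delta$ need only cover the volume that the translation displaces. The same inequality yields their privacy theorems for dynamic quantizers and, under their assumptions on the input channel, for unstable systems with Gaussian input noise. In the absence of input noise, computing the displaced volume also gives the smallest valid $\delta$ for every finite horizon.
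\end{abstract}

\section{Introduction}
Measurements sent over a digital network have to be rounded. If the rounding is random, it also hides part of the information carried by the measurements. Liu, Kawano, and Cao~\cite{LKC} quantified this effect for discrete-time linear systems. Their main theorem \cite[Theorem 3.3]{LKC} gives an explicit quantization step that makes the initial state $(0,\delta)$ differentially private over a finite horizon, and their other privacy theorems extend it. The aim of this paper is to give a simpler proof of that theorem.

\smallskip

\subsubsection*{Literature review}
The proof in~\cite{LKC} has two stages. The first treats a scalar quantizer. It separates inputs in the same cell from inputs in neighboring cells and examines four and eight events, respectively. The second extends the scalar estimate over time and over the output components by telescoping products of probabilities. Related $(0,\delta)$ guarantees are known for distributed optimization~\cite{WB} and aggregative games~\cite{Huo}; the argument in~\cite{Huo} also compares the probabilities of individual quantization levels.

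The ideas behind our proof are classical. Stochastic quantization is equivalent to deterministic quantization after a uniform dither \cite[Lemma 2]{Aysal}, as is also remarked in~\cite{Huo}, and dithers have been considered for privacy in control in~\cite{KC}. Uniform noise provides $(0,\delta)$ differential privacy~\cite{GV}, see also~\cite{He}, and post-processing preserves privacy~\cite{DR}. In the recent work~\cite{KP}, dithered rounding is combined with Gaussian noise, and it is the Gaussian noise that supplies the privacy. Here the dither itself supplies it. We are not aware of an earlier proof of the theorem along these lines. Our comparison and theorem numbers refer to the preprint~\cite{LKC}; we have not consulted the texts of~\cite{WB,KC} or of the journal article~\cite{LKC2}.

\smallskip

\subsubsection*{Contribution}
We apply the dither to the whole trajectory at once, so that every probability becomes a volume inside a unit cube. Both stages of the earlier proof are then replaced by one observation: translating a unit cube by $h$ displaces a volume of at most $|h|_1$. The results are as follows.
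\begin{enumerate}
\item We prove \cite[Theorem 3.3]{LKC} from the definition of the quantizer, for arbitrary events. The proof, which is all of Appendix~\ref{app1}, uses no case distinction, no telescoping, and no composition theorem.
\item From the same inequality we obtain \cite[Theorem 4.1]{LKC} on dynamic quantizers. We also obtain \cite[Theorem 5.1]{LKC} on input noise, under its assumptions of controllability and vanishing initial Markov parameters.
\item For the mechanism without input noise, with any positive steps and any finite horizon, we give a necessary and sufficient condition for $(\varepsilon,\delta)$ differential privacy. It does not depend on $\varepsilon$.
\end{enumerate}
The tracking error bound \cite[Theorem 3.5]{LKC} is independent of the privacy analysis and is not revisited.

\smallskip

\subsubsection*{Organization}
Section~\ref{sec:pre} describes the mechanism. Sections~\ref{sec:static}, \ref{sec:dyn}, and~\ref{sec:ust} treat static quantizers, dynamic quantizers, and input noise. Section~\ref{sec:ex} contains an example, and Section~\ref{sec:con} closing remarks. The proofs of the theorems are collected in the appendices.

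\smallskip

\subsubsection*{Notation}
We write $\bZ_+$ for the non-negative integers and $|\cdot|_i$, $i=1,2$, for the vector $i$-norm and the matrix norm it induces. The $j$th standard basis vector is $e_j$, and $(a)_+:=\max\{a,0\}$. The floor $\lfloor\cdot\rfloor$ acts componentwise, and $\vol$ is the Lebesgue measure.

\section{Preliminaries}\label{sec:pre}

\subsection{Problem Formulation}
Consider the system
\begin{equation}\label{eq:sys}
x(t+1)=Ax(t)+Bu(t),\quad y(t)=Cx(t),
\end{equation}
with $x\in\bR^{n_1}$, $u\in\bR^m$, and $y\in\bR^p$. The initial state $x(0)=x_0$ is private, while the input is public. Fix $\beta,\lambda>0$ such that
\begin{equation}\label{eq:growth}
|A^t\eta|_1\le\beta\lambda^t|\eta|_1,\quad \forall t\in\bZ_+,\ \forall\eta\in\bR^{n_1}.
\end{equation}
Such constants exist for every $A$, and $\lambda\ge1$ is allowed.

The stochastic quantizer with step $d>0$ acts on $z+nd$, where $z\in(0,d]$ and $n\in\bZ$, by
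\begin{equation}\label{eq:Q}
z+nd\mapsto
\begin{cases}
nd & \text{with probability } 1-z/d,\\
(n+1)d & \text{with probability } z/d.
\end{cases}
\end{equation}
For $D=\diag(d_1,\dots,d_r)$ with $d_i>0$, let $\cQ_D(Y)$ be obtained by applying~\eqref{eq:Q} independently to the entries of $Y\in\bR^r$, with step $d_i$ for the $i$th entry.

Stack $u(0),\dots,u(k)$ into $U_k$. The stacked output of~\eqref{eq:sys} is $O_kx_0+N_kU_k$. Here the $t$th block of $O_k$ is $CA^t$, and the $(t,s)$ block of $N_k$ is $CA^{t-s-1}B$ for $s<t$ and zero otherwise, $0\le s,t\le k$. If the step at time $t$ is $d(t)>0$, an eavesdropper observes the \emph{mechanism}
\begin{align}
V_k&=\cQ_{D_k}(O_kx_0+N_kU_k),\label{eq:mech}\\
D_k&:=\diag(d(0)I_p,\dots,d(k)I_p).\nonumber
\end{align}
The quantizer is \emph{static} if $d(t)\equiv d$. The problem is to bound how much $\bP(V_k\in\cS)$ can change with $x_0$.

\subsection{A Motivating Example for Treating Whole Trajectories}
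The telescoping in~\cite{LKC} is written for product events $\cS=\cS_0\times\dots\times\cS_k$. These need not be the most revealing ones.

\begin{secex}
Let $A=C=d=1$, $k=2$, and $U_2=0$, and compare $x_0=0.6$ with $x_0'=0.4$. Then $V_2$ consists of three independent bits. A product event that fixes $a$ bits to one and $b$ bits to zero changes its probability by $|0.6^a0.4^b-0.4^a0.6^b|\le0.2$. The event that at least two bits equal one changes its probability by $0.648-0.352=0.296$.
\red
\end{secex}

Thus, a proof that starts from a scalar estimate needs a further argument to reach all events, for instance the standard subadditivity of total variation for product measures. Working with the whole trajectory makes this step unnecessary.

\section{Privacy Analysis for Static Stochastic Quantizers}\label{sec:static}

\subsection{Differential Privacy}
We use the privacy notion of~\cite{LKC}. For $\zeta>0$, let $\Adj$ be the set of pairs $(x_0,x_0')$ with $|x_0-x_0'|_1\le\zeta$. Let $V_k'$ denote the output of the mechanism for $x_0'$ and the same $U_k$.

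\begin{secdefn}
Let $\varepsilon,\delta\ge0$. A mechanism is \emph{$(\varepsilon,\delta)$ differentially private} for $\Adj$ at $k$ if
\begin{equation}\label{eq:dp}
\bP(V_k\in\cS)\le\me^{\varepsilon}\,\bP(V_k'\in\cS)+\delta
\end{equation}
for all $(x_0,x_0')\in\Adj$, all $U_k\in\bR^{(k+1)m}$, and all measurable $\cS\subset\bR^{(k+1)p}$.
\red
\end{secdefn}

\subsection{Privacy Analysis}
The following is the main theorem of~\cite{LKC}.

\begin{secthm}[{\cite[Theorem 3.3]{LKC}}]\label{thm:static}
Let $k\in\bZ_+$, $\zeta>0$, and $\delta\in(0,1)$. If the step of a static quantizer satisfies
\begin{equation}\label{eq:step}
d\ge\sum_{t=0}^k\frac{\beta|C|_1\lambda^t\zeta}{\delta},
\end{equation}
then the mechanism~\eqref{eq:mech} is $(0,\delta)$ differentially private for $\Adj$ at $k$.
\end{secthm}
\begin{IEEEproof}
See Appendix~\ref{app1}.
\end{IEEEproof}

For $\lambda<1$, a single step serves all horizons.

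\begin{seccor}[{\cite[Corollary 3.4]{LKC}}]\label{cor:static}
If $\lambda<1$ and $d\ge\beta|C|_1\zeta/((1-\lambda)\delta)$, the conclusion of Theorem~\ref{thm:static} holds for every $k\in\bZ_+$.
\end{seccor}
\begin{IEEEproof}
Bound the sum in~\eqref{eq:step} by the geometric series.
\end{IEEEproof}

\section{Privacy Analysis for Dynamic Stochastic Quantizers}\label{sec:dyn}
The zoom-in quantizer of~\cite{LKC} has positive steps that decrease to some $d^*\in[0,d(0)]$ and satisfy
\begin{equation}\label{eq:zoom}
d(t)\ge d^*+(d(0)-d^*)q^t,\quad\forall t\in\bZ_+.
\end{equation}
We use only this lower bound, with $d^*\in[0,d(0)]$ and $q\in(0,1]$. The next statement contains \cite[Theorem 4.1]{LKC}, whose first condition also asks for $\lambda<q<1$.

\begin{secthm}\label{thm:dyn}
Let $k\in\bZ_+$, $\zeta>0$, and $\delta\in(0,1)$, and let the steps satisfy~\eqref{eq:zoom}. The mechanism~\eqref{eq:mech} is $(0,\delta)$ differentially private for $\Adj$ at $k$ under either of the conditions
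\begin{enumerate}
\item $d(0)\ge\sum_{t=0}^k\beta|C|_1\lambda^t\zeta/(q^t\delta)$;
\item $d^*\ge\sum_{t=0}^k\beta|C|_1\lambda^t\zeta/\delta$.
\end{enumerate}
\end{secthm}
\begin{IEEEproof}
See Appendix~\ref{app2}.
\end{IEEEproof}

\begin{seccor}[{\cite[Corollary 4.2]{LKC}}]
Under~\eqref{eq:zoom}, the conclusion of Theorem~\ref{thm:dyn} holds for every $k\in\bZ_+$ if either
\begin{enumerate}
\item $\lambda<q$ and $d(0)\ge\beta|C|_1q\zeta/((q-\lambda)\delta)$; or
\item $\lambda<1$ and $d^*\ge\beta|C|_1\zeta/((1-\lambda)\delta)$.
\end{enumerate}
\end{seccor}
\begin{IEEEproof}
Sum the geometric series with ratio $\lambda/q$ or $\lambda$.
\end{IEEEproof}

The conditions above come from an upper bound on a volume. Computing that volume gives the exact privacy level.

\begin{secthm}\label{thm:exact}
Let $k\in\bZ_+$, $\zeta>0$, and $\varepsilon,\delta\ge0$, and let $d(0),\dots,d(k)>0$ be arbitrary. The mechanism~\eqref{eq:mech} is $(\varepsilon,\delta)$ differentially private for $\Adj$ at $k$ if and only if
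\begin{equation}\label{eq:exact}
\delta\ge\delta_k^*:=1-\min_{1\le j\le n_1}\prod_{t=0}^k\prod_{i=1}^p\left(1-\frac{\zeta\,|(CA^t)_{ij}|}{d(t)}\right)_+ .
\end{equation}
\end{secthm}
\begin{IEEEproof}
See Appendix~\ref{app3}.
\end{IEEEproof}

\begin{secrem}
By~\eqref{eq:exact}, allowing $\varepsilon>0$ does not reduce $\delta$ for the mechanism~\eqref{eq:mech}. Also, for $k=0$ and a scalar system with $C=\beta=1$, we have $\delta_0^*=\min\{\zeta/d,1\}$, so~\eqref{eq:step} is necessary in that case.
\red
\end{secrem}

\section{Privacy Analysis for Unstable Systems}\label{sec:ust}
To cover all horizons without assuming stability, \cite{LKC} adds noise to the first few inputs. Let $(A,B)$ be controllable, and let $n^*$ be the least positive integer for which
\[
\Delta:=MM^\top,\quad M:=\begin{bmatrix}A^{n^*-1}B&\cdots&AB&B\end{bmatrix},
\]
is non-singular. Let $w(t)\sim\mathcal N(0,\sigma^2I_m)$, $t<n^*$, be independent of each other and of the randomness of the quantizer, and let $w(t)=0$ for $t\ge n^*$. With $W_k$ stacking $w(0),\dots,w(k)$, the mechanism becomes
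\begin{equation}\label{eq:mech2}
V_k=\cQ_{D_k}(O_kx_0+N_k(U_k+W_k)).
\end{equation}

Let $\alpha$ be the standard normal distribution function. For $\varepsilon\ge0$ and $s>0$, put
\[
\kappa_\varepsilon(s):=\alpha\left(\frac s2-\frac\varepsilon s\right)-\me^\varepsilon\alpha\left(-\frac s2-\frac\varepsilon s\right).
\]
Since $\me^\varepsilon\alpha'(-s/2-\varepsilon/s)=\alpha'(s/2-\varepsilon/s)$, differentiation gives $\kappa_\varepsilon'(s)=\alpha'(s/2-\varepsilon/s)>0$. The limits at $0$ and $\infty$ are $0$ and $1$, so $\kappa_\varepsilon$ is an increasing bijection from $(0,\infty)$ to $(0,1)$.

\begin{secthm}[{\cite[Theorem 5.1]{LKC}}]\label{thm:noise}
Let $(A,B)$ be controllable, and let $CA^tB=0$ for $0\le t\le n^*-2$. Let $\zeta>0$, $\varepsilon_0\ge0$, $\delta_1>0$, and $\delta_2\in(0,1)$. Suppose that the steps satisfy~\eqref{eq:zoom} and that
\[
d(0)\ge\sum_{t=0}^{n^*-1}\frac{\beta|C|_1\lambda^t\zeta}{\delta_1q^t},\qquad
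\sigma\ge\frac{|\Delta^{-1/2}A^{n^*}|_2\,\zeta}{\kappa_{\varepsilon_0}^{-1}(\delta_2)}.
\]
Then, for all $\varepsilon\ge\varepsilon_0$ and $\delta\ge\delta_1+\delta_2$, the mechanism~\eqref{eq:mech2} is $(\varepsilon,\delta)$ differentially private for $\Adj$ at every $k\in\bZ_+$.
\end{secthm}
\begin{IEEEproof}
See Appendix~\ref{app4}.
\end{IEEEproof}

\section{Example}\label{sec:ex}
The vehicle model in \cite[Section VI]{LKC} has
\[
A=\begin{bmatrix}I_2&0.1I_2\\0&0\end{bmatrix},\quad C=\begin{bmatrix}I_2&0\end{bmatrix}.
\]
We may take $\beta=\lambda=|C|_1=1$, and $CA^t=[\,I_2\ \ 0.1I_2\,]$ for $t\ge1$. Consider a static quantizer with $d=4$, no input noise, and $\zeta=0.1$. Condition~\eqref{eq:step} reads $\delta\ge(k+1)/40$, whereas~\eqref{eq:exact} gives $\delta_k^*=1-(39/40)^{k+1}$. At $k=1$ the two values are $0.05$ and about $0.0494$, so Theorem~\ref{thm:static} is nearly exact. At $k=39$ they are $1$ and about $0.637$, so only Theorem~\ref{thm:exact} gives a non-trivial guarantee.

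\section{Conclusions}\label{sec:con}
The privacy theorem of Liu, Kawano, and Cao for static stochastic quantizers reduces to comparing a unit cube with a translate. The same comparison handles their dynamic quantizer and, together with a shift of the Gaussian noise, their mechanism for unstable systems. Without input noise, the smallest overlap of the two cubes over adjacent initial states determines the privacy level exactly.

\appendices

\section{Proof of Theorem~\ref{thm:static}}\label{app1}
We begin with the volume inequality.

\begin{lem}\label{lem:cube}
For $Y,Y'\in\bR^r$, define the unit cubes $K:=D^{-1}Y+[0,1)^r$ and $K':=D^{-1}Y'+[0,1)^r$. Then, for every $\cS\subset\bR^r$,
\begin{align*}
&\bP(\cQ_D(Y)\in\cS)-\bP(\cQ_D(Y')\in\cS)\\
&\qquad\le\vol(K\setminus K')\le|D^{-1}(Y-Y')|_1 .
\end{align*}
\end{lem}
\begin{IEEEproof}
The floor maps a part of length $z/d$ of the interval $n+z/d+[0,1)$ to $n+1$ and the rest to $n$. These are the probabilities in~\eqref{eq:Q}. A uniform point $Z$ of $K$ has independent uniform entries, so $\cQ_D(Y)$ has the law of $D\lfloor Z\rfloor$, and likewise for $Y'$ and $K'$. The set $E:=\{\xi\in\bR^r:D\lfloor\xi\rfloor\in\cS\}$ is a countable union of cubes, and the difference of the two probabilities equals
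\[
\vol(E\cap K)-\vol(E\cap K')\le\vol(K\setminus K').
\]
Put $h:=D^{-1}(Y-Y')$, so that $K=K'+h$. The points of $K$ whose $i$th entry lies outside the $i$th side of $K'$ form a slab of volume at most $|h_i|$. These $r$ slabs cover $K\setminus K'$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:static}]
For $(x_0,x_0')\in\Adj$ and a common input, the outputs at time $t$ differ by $CA^t(x_0-x_0')$. Lemma~\ref{lem:cube} and~\eqref{eq:growth} give
\begin{align}
\bP(V_k\in\cS)-\bP(V_k'\in\cS)
&\le\sum_{t=0}^k\frac{|CA^t(x_0-x_0')|_1}{d(t)}\nonumber\\
&\le\sum_{t=0}^k\frac{\beta|C|_1\lambda^t\zeta}{d(t)}.\label{eq:key}
\end{align}
For $d(t)\equiv d$, the last sum is at most $\delta$ by~\eqref{eq:step}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:dyn}}\label{app2}
Inequality~\eqref{eq:key} holds for arbitrary positive steps, and~\eqref{eq:zoom} implies both $d(t)\ge d(0)q^t$ and $d(t)\ge d^*$. Hence the last sum in~\eqref{eq:key} is at most $\delta$ under either condition.
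\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:exact}}\label{app3}
Put $r:=(k+1)p$, $\eta:=x_0-x_0'$, and $h(\eta):=D_k^{-1}O_k\eta$. The cubes of Lemma~\ref{lem:cube} for $V_k$ and $V_k'$ intersect in a box of volume
\[
F(\eta):=\prod_{\ell=1}^r(1-|h_\ell(\eta)|)_+ .
\]
Note that $F$ is even and $\min_jF(\zeta e_j)=1-\delta_k^*$.

(Sufficiency)
Since $\vol(K\setminus K')=1-F(\eta)$, by Lemma~\ref{lem:cube} it is enough to show $F(\eta)\ge1-\delta_k^*$ for $|\eta|_1\le\zeta$. This is clear if $\delta_k^*=1$. Otherwise, all the points $\pm\zeta e_j$ lie in the convex set $\{\eta:\max_\ell|h_\ell(\eta)|<1\}$, on which $\log F=\sum_\ell\log(1-|h_\ell|)$ is concave. Every $\eta$ with $|\eta|_1\le\zeta$ is a convex combination of these points, and so $F(\eta)\ge\min_jF(\zeta e_j)$.

(Necessity)
Take a minimizing $j$, and set $x_0=\zeta e_j$, $x_0'=0$, $U_k=0$, and $\cS=\bR^r\setminus\{0\}$. Then $K'=[0,1)^r$ is exactly the set of points that round down to $0$. Therefore $\bP(V_k'\in\cS)=0$ and $\bP(V_k\in\cS)=\vol(K\setminus K')=\delta_k^*$, and~\eqref{eq:dp} forces $\delta\ge\delta_k^*$.
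\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:noise}}\label{app4}
We need the Gaussian estimate of Balle and Wang~\cite{BW}, and include its proof.

\begin{lem}\label{lem:gauss}
Let $W\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$, let $g\ne0$ be a vector of the same dimension, and let $\varepsilon\ge0$. Every measurable $f$ with values in $[0,1]$ satisfies
\[
\bE f(W+g)\le\me^\varepsilon\,\bE f(W)+\kappa_\varepsilon(|g|_2/\sigma).
\]
\end{lem}
\begin{IEEEproof}
Put $s:=|g|_2/\sigma$ and $\tau(\omega):=g^\top\omega/(\sigma|g|_2)$. The ratio of the density of $W+g$ to that of $W$ is $\exp(s\tau-s^2/2)$. Thus $\bE f(W+g)-\me^\varepsilon\bE f(W)$ is largest when $f$ is the indicator of $\{\tau>s/2+\varepsilon/s\}$. As $\tau(W+g)\sim\mathcal N(s,1)$ and $\tau(W)\sim\mathcal N(0,1)$, the largest value is $\kappa_\varepsilon(s)$.
\end{IEEEproof}

As in~\cite{LKC}, the noise serves to hide $x(n^*)$. We express this by shifting the noise until two trajectories meet, a device similar to the shifts used in~\cite{FMTT}.

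\begin{IEEEproof}[Proof of Theorem~\ref{thm:noise}]
Fix $k$, $U_k$, $\cS$, and $(x_0,x_0')\in\Adj$. Put $\eta:=x_0-x_0'$ and $g:=M^\top\Delta^{-1}A^{n^*}\eta$. Then $Mg=A^{n^*}\eta$, and $|\eta|_2\le|\eta|_1\le\zeta$ gives
\begin{equation}\label{eq:g}
|g|_2=|\Delta^{-1/2}A^{n^*}\eta|_2\le\sigma\,\kappa_{\varepsilon_0}^{-1}(\delta_2).
\end{equation}
Write $W:=W_{n^*-1}$. Let $f(x,\omega)$ be the probability that the output of~\eqref{eq:mech2} lies in $\cS$ when the initial state is $x$ and $W=\omega$.

Compare the trajectories generated by $(x_0,\omega)$ and $(x_0',\omega+g)$. For $t<n^*$, their outputs differ by $CA^t\eta$, because $CA^\ell B=0$ for $\ell\le n^*-2$. At time $n^*$, their states differ by $A^{n^*}\eta-Mg=0$, and they agree from then on. Lemma~\ref{lem:cube}, \eqref{eq:growth}, and $d(t)\ge d(0)q^t$ yield, for every $\omega$,
\[
f(x_0,\omega)-f(x_0',\omega+g)\le\sum_{t=0}^{n^*-1}\frac{\beta|C|_1\lambda^t\zeta}{d(0)q^t}\le\delta_1 .
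\]
Averaging over $W$, we obtain
\begin{align*}
\bP(V_k\in\cS)&\le\bE f(x_0',W+g)+\delta_1\\
&\le\me^{\varepsilon_0}\,\bE f(x_0',W)+\delta_2+\delta_1\\
&\le\me^{\varepsilon}\,\bP(V_k'\in\cS)+\delta .
\end{align*}
The second inequality is immediate if $g=0$. If $g\ne0$, then $\sigma>0$ by~\eqref{eq:g}, and it follows from Lemma~\ref{lem:gauss}, \eqref{eq:g}, and the monotonicity of $\kappa_{\varepsilon_0}$.
\end{IEEEproof}

\end{document}
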